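# Credit Attribution and Pivotal Datapoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A datapoint is *pivotal* for an algorithm if deleting it changes the output. Counterfactual credit attribution (CCA), introduced by Livni, Moran, Nissim and Pabbaraju, requires every pivotal point to be credited. It also requires that deleting an uncredited point has little effect on the list of credits itself. We ask what this second requirement costs.

The answer depends on the parameter $\delta$. Every deterministic algorithm with a bounded number of pivotal points can be made $(\varepsilon,\delta)$-CCA, with its output unchanged, by crediting $\mathrm{polylog}(n/\delta)/\varepsilon^2$ of its $n$ inputs. For $\delta=0$, however, there is a stable sample compression scheme of size two that needs more than $n/3$ credits. The same scheme shows that a polylogarithmic dependence on $1/\delta$ is necessary. Along the way we prove that every algorithm with boundedly many pivotal points is a stable compression scheme of size $O(\log n)$, which is optimal.

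## 1 Introduction

A simple way to find out which data an output relies on is to delete the datapoints one at a time and see when the output changes. This is the "but-for" test of legal causation and the leave-one-out test of machine learning. It expresses a minimal standard for attribution: a source may go unmentioned only if the work would have been the same without it.

Livni, Moran, Nissim and Pabbaraju [15] turned this standard into a relaxation of differential privacy, called counterfactual credit attribution. In their definition the bibliography is part of the work. This adds a second standard:

> If a source is not cited, then removing it should not change which other sources are cited.

The second standard is reasonable. Credit may carry payment, and one creator's payment should not hinge on a work that the algorithm claims not to have used. But the standard is self-referential. Citing one source may force us to cite the sources that made it relevant, then the sources that made those relevant, and so on. It is not clear that this process ends before most of the dataset is cited.

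This paper studies how far the process must go. We fix an arbitrary deterministic algorithm, keep its output, and ask how many credits must be attached to it. Earlier work addresses different questions. In [15] the learning rule may be designed with attribution in mind. Cohen and Zhang [5] introduced the problem of adding credits to a given model, and showed that doing so near-optimally can take exponentially many black-box queries. Our question concerns the number of credits, with no limit on computation.

## 2 Definitions and Examples

As in [5], a dataset is a finite subset $S$ of a domain $\mathcal Z$, and we write $S-z$ for $S\setminus\{z\}$. Theorems 1–4 also hold for sequences of distinct points: in the upper bounds subsets inherit the input order, and in the lower bound it suffices to consider sorted inputs. For distributions $P,Q$, the notation $P\approx_{\varepsilon,\delta}Q$ means that $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

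**Definition 1 (Counterfactual Credit Attribution [15]).** Let $M$ be a randomized mechanism mapping each dataset $S$ to a pair $(y,R)$, where $R\subseteq S$ is the credit set. It is an *$(\varepsilon,\delta)$-CCA* if for all $S$ and $z\in S$, either $\Pr[z\in R]=1$ or
$$\big(M(S)\text{ conditioned on }z\notin R\big)\ \approx_{\varepsilon,\delta}\ M(S-z).$$

**Definition 2 (Pivots, Certificates and Augmentations).** Let $A$ be a function on datasets, with arbitrary range.

- A point $z\in S$ is a *pivot* at $S$ if $A(S-z)\ne A(S)$. We say that $A$ *has at most $s$ pivots* if this bound holds at every $S$.
- A set $R\subseteq S$ is a *certificate* for $S$ if $A(T)=A(S)$ whenever $R\subseteq T\subseteq S$.
- Following [5], a mechanism *augments* $A$ if on input $S$ it always outputs $y=A(S)$.

For $\delta<1$, a CCA augmentation credits every pivot with probability one. If Definition 1 compared only the first coordinate $y$, crediting the pivots would also be sufficient.

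**Example 1 (Two Sources).** Let $A(S)$ indicate whether some document in $S$ states a certain fact. If exactly two documents do, neither is a pivot, but deleting one makes the other a pivot. So crediting the pivots is not a CCA. Here the repair is easy: credit the first such document in a fixed order.

**Example 2 (Stable Sample Compression).** In the terminology of [9, 15], $A$ is a *stable sample compression scheme of size $c$* if every dataset $S$ has a certificate $\kappa(S)$ of size at most $c$. A certificate contains every pivot. Example 1 of [15] states that $S\mapsto(A(S),\kappa(S))$ is a $(0,0)$-CCA. This is correct if $\kappa$ itself is unchanged by deleting unselected points, as is assumed in [3]. Without that assumption, Theorem 4 shows that there may be no small credit set that works.

**Example 3 (Condorcet Winner).** Let $\mathcal Z$ be a tournament. Set $A(S)=1$ if $S$ is empty or has a point that beats all its other points, and $A(S)=0$ otherwise. If $A(S)=1$, only the winner can be a pivot. If $A(S)=0$, each pivot is the unique point beating some point of in-degree one. Four points span six edges, so at most three points have in-degree one. Hence $A$ has at most three pivots.

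**Example 4 (Red versus Blue).** A *board* is a finite linearly ordered set of red and blue points, together with a graph whose edges are called *compatible* pairs. In each compatible red–blue pair, exactly one point *beats* the other. We require that no four pairwise compatible points form a directed cycle. Let $\mathcal Z$ be the disjoint union of all boards, placed one after another, with no compatibilities between boards.

A *configuration* is a board whose points are pairwise compatible. It has no directed cycle, since a shortest directed cycle in a bipartite tournament has length four. So a nonempty configuration has unbeaten points, and they all have the same color. Let $A^\star(S)$ be this color, and let $A^\star(S)=\bot$ if $S$ is empty or is not a configuration. An unbeaten point of a configuration is a certificate, and so is an incompatible pair. Thus $A^\star$ is a stable sample compression scheme of size two.

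## 3 Main Theorems

**Guiding Question.** Suppose every output of an algorithm has only a few pivots. How many points must it credit in order to satisfy Definition 1?

Our first theorem shows that polylogarithmically many credits suffice when $\delta>0$. It makes no assumption on the domain, the range, or the way the algorithm works.

**Theorem 1 (Few Pivots $\Rightarrow$ Few Credits).** *Let $A$ have at most $s$ pivots, and let $n\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Then $A$ has an $(\varepsilon,\delta)$-CCA augmentation that, on datasets of size at most $n$, always credits*
$$O_s\!\left(\frac{\log^7 n\cdot\log^3(n/\delta)}{\varepsilon^2}\right)$$
*points.*

Theorem 1 is the composition of the next two results. The first passes from deleting one point to deleting any group of points.

**Theorem 2 (Few Pivots $\Rightarrow$ Stable Compression).** *If $A$ has at most $s$ pivots and $n\ge 2$, then every dataset of size at most $n$ has a certificate of size at most $g(s)\log n$, where $g(s)=\exp(2^{O(s)})$. The order $\log n$ is optimal already for $s=3$.*

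Theorem 2 is a one-sided relation between sensitivity and certificate complexity. Huang's sensitivity theorem [10] does not apply, because the sensitivity to *adding* points is unrestricted. The closest result we know is due to Knop, Lovett, McGuire and Yuan [13]. After complementing inputs, our certificate size is their hitting set complexity. They bound it by $O(m^2\log r)$, where $m\ge s$ is the monotone block sensitivity and $r$ is the number of monomials of the function. Since $r$ can be exponential in $n$ when $m$ is constant, that bound can be linear in $n$. For constant $m$, Theorem 2 always gives $O(\log n)$.

**Theorem 3 (Stable Compression $\Rightarrow$ Approximate CCA).** *Let $n,\varepsilon,\delta$ be as in Theorem 1, and suppose every dataset of size at most $n$ has a certificate of size at most $c$, where $c\geq 1$. Then $A$ has an $(\varepsilon,\delta)$-CCA augmentation that always credits $O(c^5\log^2n\cdot\log^3(n/\delta)/\varepsilon^2)$ points on these datasets.*

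The mechanism lets small subsets of the data compete in a symmetric zero-sum game, and credits samples from a regularized equilibrium. It draws on maximal lotteries [7], whose supports are unchanged by removing losing alternatives [14], and on quantal response equilibria [16].

Our last theorem shows that a positive $\delta$ is essential.

**Theorem 4 (Stable Compression $\not\Rightarrow$ Pure CCA).** *The size-two scheme $A^\star$ of Example 4 has the following properties.*

1. *For every finite $\varepsilon$ and every $n\ge3$, each $(\varepsilon,0)$-CCA augmentation of $A^\star$ credits more than $n/3$ points, with positive probability, on some dataset of size at most $n$.*
2. *There is an absolute constant $C_0$ such that the following holds for all integers $k\ge1$ and all $\delta\le e^{-C_0k^4}$. Each $(1,\delta)$-CCA that outputs $A^\star(S)$ with probability at least $1-10^{-4}$ on every $S$ credits more than $k$ points, with positive probability, on some dataset of size at most $24k^2$.*

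Part 2 gives a lower bound of $\Omega(\min\{\sqrt n,\log^{1/4}(1/\delta)\})$ credits. Thus for fixed $s\ge2$ and $\varepsilon\in(0,1]$, the worst-case answer to the guiding question is $\Theta(n)$ when $\delta=0$, and $(\log n)^{\Theta(1)}$ when $\delta=n^{-\Theta(1)}$.

**Finite domains.** The domain of $A^\star$ is very large, and this is unavoidable. Appendix B shows that over a finite domain, a scheme of size $c$ has a $(0,0)$-CCA augmentation with $O(c^2\log|\mathcal Z|)$ credits.

## 4 Technical Background and Proofs

Besides standard tools, we use two theorems. For $F:\{0,1\}^N\to\{0,1\}$, let $\mathbb E_p[F]$ be its mean under the $p$-biased measure. Let $I_p[F]=\sum_i\Pr_p[F(x)\ne F(x\oplus e_i)]$, and let $F_{J\to1}$ be $F$ with the coordinates in $J$ fixed to $1$.

**Theorem 5 (Keevash, Lifshitz, Long and Minzer; Theorem 1.5 in the arXiv version of [11]).** *There is an absolute constant $C$ with the following property. If $p\in(0,1/2]$, $K\ge1$ and $pI_p[F]<K\,\mathbb E_p[F]$, then some set $J$ of at most $CK$ coordinates has $\mathbb E_p[F_{J\to1}]\ge e^{-CK}$.*

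Boards are the finite ordered structures that omit certain irreducible structures, meaning structures in which every two points are joined by a relation other than the order. The Nešetřil–Rödl theorem therefore applies to them. Copies below are induced and order-preserving.

**Theorem 6 (Nešetřil and Rödl [17]).** *For all boards $T,B$ and every $r$ there is a board $B'$ such that, for each $r$-coloring of the copies of $T$ in $B'$, some copy of $B$ has all its copies of $T$ colored alike.*

### 4.1 Upper Bound: few pivots imply small certificates

Fix $A$ with at most $s\ge1$ pivots and a dataset $S$ of size at most $n$. All sets of datapoints in this subsection are subsets of $S$. We begin with two elementary lemmas, proved in Appendix A. Related statements for ordinary sensitivity appear in [8] and [12].

**Lemma 1 (Random Deletion).** *Let $h$ be a function on the subsets of a finite set $V$, with at most $r$ pivots.*

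*(a) If $|V|\ge r$ and $V'$ is a uniform $r$-subset of $V$, then $\Pr[h(V')=h(V)]\ge1/\binom{|V|}r$.*

*(b) If $V'$ is a uniform subset of $V$, then $\Pr[h(V')=h(V)]\ge2^{-r}$.*

**Lemma 2 (Small Blocks).** *Let $b=s8^s$. For any set $W$ and any sets $W_1,\dots,W_N$ of size at most $s$, the function $I\mapsto A(W\cup\bigcup_{j\in I}W_j)$ on subsets of $[N]$ has at most $b$ pivots.*

Let $\mathcal W$ be the family of subsets of $S$ of size at most $s$. For a random set $X$, define
$$\varphi_X(V)=\Pr[A(X\cup V)\ne A(X)],\qquad \eta_X=\max_{W\in\mathcal W}\varphi_X(W).$$
For every $V\subseteq S$,
$$\varphi_X(V)\le|V|^s\eta_X.\tag{1}$$
This is immediate if $|V|\le s$. Otherwise, apply Lemma 1(a) to $V'\mapsto A(X\cup V')$ and average over $X$. Using (1) for $V$ and for $V\cup W$, we get, for each $W\in\mathcal W$,
$$\Pr[A(X\cup V\cup W)\ne A(X\cup V)]\le2(|V|+s)^s\eta_X.\tag{2}$$

Our goal is a small random set with $\eta_X\ll n^{-s}$. Given a distribution $\pi$ on $\mathcal W$, let $X_u$ be the union of a $\mathrm{Poisson}(u)$ number of independent draws from $\pi$, and write $\eta(u)=\eta_{X_u}$. We will choose $\pi$ so that $\eta$ is small at one rate. We then show that it decays polynomially, and finally exponentially. The first step is in the spirit of stable lotteries for committee selection [4].

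**Lemma 3.** *For every $t>0$ there is a $\pi$ with $\eta(t)\le b/t$.*

*Proof.* Each $\varphi_{X_t}(W)$ is continuous in $\pi$. By Kakutani's fixed point theorem, some $\pi$ is supported on the maximizers of its own function $\varphi_{X_t}$ over $\mathcal W$. For this $\pi$ we have $\eta(t)=\mathbb E_{W\sim\pi}\varphi_{X_t}(W)$. This is the probability that the last of $N+1$ independent draws is a pivot, where $N\sim\mathrm{Poisson}(t)$. By symmetry and Lemma 2, it is at most $\mathbb E[b/(N+1)]\le b/t$. ∎

Set
$$K=4b+s+1,\qquad \eta_0=\frac{e^{-CK}}{2(sCK+s)^s},\qquad t=\frac{2b}{\eta_0},$$
and fix the $\pi$ given by Lemma 3.

**Lemma 4 (Polynomial Decay).** *For all $u\ge t$ we have $\eta(u)\le(t/u)^{s+1}$.*

*Proof.* For large $N$, take a list $W_1,\dots,W_N$ in which each $W\in\mathcal W$ appears $(\pi(W)+o(1))N$ times. For $I\subseteq[N]$ let $X(I)=\bigcup_{j\in I}W_j$, and put
$$F_W(I)=\mathbf 1[A(X(I)\cup W)\ne A(X(I))],\qquad m_W(p)=\mathbb E_p[F_W],\qquad m(p)=\max_{W\in\mathcal W}m_W(p).$$
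For fixed $u$, we have $m(u/N)\to\eta(u)$ as $N\to\infty$. In particular $m(t/N)<\eta_0$ for large $N$.

Suppose $p\le1/2$ and $m(p)<\eta_0$. If $|J|\le CK$, then (2) with $V=X(J)$ gives $\mathbb E_p[(F_W)_{J\to1}]<e^{-CK}$. Theorem 5 therefore implies $pI_p[F_W]\ge Km_W(p)$.

For $i\in\{0,1\}$, let $a_i$ be the expectation of $\mathbf 1[F_W(I)=i]$ times the number of pivots of $F_W$ at $I$. Then $pI_p[F_W]=a_1+a_0$, and Russo's formula gives $p\,m_W'(p)=a_1-a_0$. By Lemma 2, $F_W$ has at most $2b$ pivots, so $a_1\le2b\,m_W(p)$. Hence
$$p\,m_W'(p)=2a_1-pI_p[F_W]\le-(s+1)\,m_W(p).$$
So each $p^{s+1}m_W(p)$ is nonincreasing as long as $m(p)<\eta_0$. By continuity this condition persists on $[t/N,1/2]$. Therefore $m(u/N)\le(t/u)^{s+1}$ for large $N$, and we let $N\to\infty$. ∎

**Lemma 5 (Squaring).** *Let $\zeta(u)=\max\{\eta(u),e^{-u}\}$ and $B=2\cdot4^bs^s(9^s+e\,s!)$. For $u\ge1$ we have $\zeta(2u)\le Bu^s\zeta(u)^2$.*

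*Proof.* Split the draws forming $X_{2u}$ by fair coins. This writes $X_{2u}=X\cup X'$, where $X,X'$ are independent copies of $X_u$. Let $N$ be the number of draws in $X$. Fix $W\in\mathcal W$. Let $E$ be the event that adding $W$ changes $A(X)$, and $E^+$ the event that adding $W$ changes $A(X\cup X')$.

Lemmas 1(b) and 2 give $\Pr[E\cap E^+]\ge2^{-2b}\Pr[E^+]$. Now condition on the draws in $X$, and apply (2) to the random set $X'$ with $V=X$. We obtain
$$\Pr[E^+]\le4^b\cdot2s^s\eta(u)\cdot\mathbb E\big[\mathbf 1_E(N+1)^s\big].$$
The event $N\le8u$ contributes at most $(9u)^s\eta(u)$ to the last expectation. Since $(N+1)^s\le s!\,e^{N+1}$, the event $N>8u$ contributes at most $e\,s!\,e^{-8u}\,\mathbb E[e^{2N}]\le e\,s!\,e^{-u}$. Thus $\eta(2u)\le Bu^s\zeta(u)^2$. Also $e^{-2u}\le\zeta(u)^2$. ∎

*Proof of Theorem 2.* Let $\theta(u)=2^sBu^s\zeta(u)$. Lemma 5 says that $\theta(2u)\le\theta(u)^2$. By Lemma 4, $\theta(u_0)\le1/e$ for
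$$u_0=e\,2^sB\max\{t^{s+1},(s+1)!\}=\exp(2^{O(s)}).$$
Therefore $\eta(2^ju_0)\le\exp(-2^j)$ for all $j\ge0$.

Take the least $j$ with $2^j\ge\ln(4(n+1)^s)$, and put $u=2^ju_0$. Since $|\mathcal W|\le(n+1)^s$, with probability at least $3/4$ no $W\in\mathcal W$ changes $A(X_u)$. With probability at least $1/2$ we have $|X_u|\le2su$. Fix an outcome $X$ with both properties. By (1), applied to this fixed $X$, no $V\subseteq S$ changes $A(X)$. So $X$ is a certificate of size at most $g(s)\log n$.

For optimality, use Example 3 with a domain containing all finite tournaments. Erdős [6] showed that there is a tournament $S$ on $O(k^22^k)$ points in which any $k$ points are all beaten by a common point. Then $A(S)=0$, while each $R\subseteq S$ of size at most $k$ has a $v\in S$ with $A(R\cup\{v\})=1$. So certificates for $S$ have more than $k=\Omega(\log|S|)$ points. ∎

### 4.2 Upper Bound: small certificates imply approximate credit attribution

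A *claim* on $S$ is a subset of $S$ of size at most $c$, possibly empty. Two claims are compared by running $A$ on their union:
$$G(R,R')=\mathbf 1[A(R\cup R')\ne A(R')]-\mathbf 1[A(R\cup R')\ne A(R)].$$
This payoff is antisymmetric and does not depend on the rest of $S$. Extend it bilinearly to signed measures, so that $G(x,x)=0$ and $|G(x,x')|\le\|x\|_1\|x'\|_1$.

Let $\lambda=4c\ln(n+1)$. For each $S$ of size at most $n$, use Brouwer's fixed point theorem to choose a distribution $\mu_S$ on the claims on $S$ with
$$\mu_S(R)\propto\exp\big(\lambda\,G(R,\mu_S)\big).\tag{3}$$

**Lemma 6 (Accuracy).** *$\Pr_{R\sim\mu_S}[A(R)\ne A(S)]\le1/4$.*

*Proof.* Let $R^*$ be a certificate of size at most $c$. Then $G(R^*,R)=\mathbf 1[A(R)\ne A(S)]$ for every claim $R$. By (3) and $G(\mu_S,\mu_S)=0$,
$$\lambda\,G(R^*,\mu_S)=\ln\mu_S(R^*)-\mathbb E_{R\sim\mu_S}\ln\mu_S(R).$$
The right side is at most the entropy of $\mu_S$, which is at most $c\ln(n+1)$. ∎

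The next lemma says that deleting a point is close to conditioning on its absence. The divergence is *quadratic* in the probability of the point, which is what allows us to draw many samples.

**Lemma 7 (Deletion versus Conditioning).** *Let $\mu=\mu_S$, $\mu'=\mu_{S-z}$ and $q=\mu(z\in R)$, and let $\nu$ be $\mu$ conditioned on $z\notin R$. Put $J=\mathrm{KL}(\nu\|\mu')+\mathrm{KL}(\mu'\|\nu)$. Then*
$$J\le4\lambda^2q^2,\qquad\|\mu-\mu'\|_1\le4\lambda q,\qquad\|\ln(\nu/\mu')\|_\infty\le8\lambda^2q.$$

*Proof.* The empty claim has positive mass, so $q<1$. By (3), on the claims on $S-z$ the function $\ln(\nu/\mu')$ equals $\lambda G(\cdot,\mu-\mu')$ plus a constant. By antisymmetry and $\|\mu-\nu\|_1=2q$,
$$J=\lambda G(\nu-\mu',\mu-\mu')=\lambda G(\nu-\mu',\mu-\nu)\le2\lambda q\,\|\nu-\mu'\|_1.$$
Pinsker's inequality gives $J\ge\|\nu-\mu'\|_1^2$. Hence $\|\nu-\mu'\|_1\le2\lambda q$, and the first two bounds follow. Finally, the values of $\ln(\nu/\mu')$ lie in an interval that contains $0$ and has length at most $2\lambda\|\mu-\mu'\|_1$. ∎

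Points of large probability will be credited with certainty. We choose them so that they remain likely to be sampled after conditioning on the absence of any other point.

**Lemma 8 (The Core).** *For every $\tau>0$ there is a set $H_S\subseteq S$ such that, for all $x\in H_S$ and $z\in S\setminus H_S$,*
$$\mu_S(z\in R)<c\tau,\qquad\mu_S(x\in R,\ z\notin R)\ge\tau,\qquad\mu_S(x\in R)\ge\tau.$$
*Moreover, $|H_S|\le c/\tau$.*

*Proof.* For distinct points, draw an arc $x\to z$ if $\mu_S(x\in R,z\notin R)<\tau$. Let $H_S$ consist of the points with $\mu_S(x\in R)\ge c\tau$ and all points reachable from them. The first two inequalities follow.

Consider a simple path $x_0\to\dots\to x_j$ with $j\ge1$ and $\mu_S(x_0\in R)\ge c\tau$. The probability that $R$ contains the whole path exceeds $(c-j)\tau$. Claims have at most $c$ points, so there is no such path with $j=c$. Hence $j\le c-1$, and every point of $H_S$ has probability at least $\tau$. The size bound follows because these probabilities sum to at most $c$. ∎

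*Proof of Theorem 3.* Set
$$L=\ln(5n/\delta),\qquad m=\lceil48\lambda^2c^2L^3/\varepsilon^2\rceil,\qquad\tau=L/m.$$
If $|S|>n$, output $(A(S),S)$, for which Definition 1 imposes no condition. Otherwise draw $R_1,\dots,R_m$ independently from $\mu_S$ and output
$$\big(A(S),\ H_S\cup R_1\cup\dots\cup R_m\big).$$
At most $2cm$ points are credited, which is the stated bound.

Points of $H_S$ are always credited. Let $z\in S\setminus H_S$, and use the notation of Lemma 7, so that $q<cL/m$. Then $\|\mu-\mu'\|_1<1$. If $A(S-z)\ne A(S)$, Lemma 6 would give the event $A(R)=A(S)$ probability at least $3/4$ under $\mu$ and at most $1/4$ under $\mu'$, a contradiction. Thus $A(S-z)=A(S)$.

Conditioned on $z$ being uncredited, the claims $R_1,\dots,R_m$ are independent with law $\nu$. Put $\ell=\ln(\nu/\mu')$ and $\sigma=2L/\varepsilon\ge1$. By Lemma 7, $|\sigma\ell|\le1$. We have $\mathbb E_\nu\ell\le J$, and
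$$J=\mathbb E_\nu[\ell(1-e^{-\ell})]\ge\tfrac12\mathbb E_\nu\ell^2.$$
Using $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_\nu e^{\sigma\ell}\le e^{3\sigma^2J}$. The choice of $m$ ensures $3m\sigma^2J\le L$. Therefore
$$\Pr\Big[\sum_i\ell(R_i)>\varepsilon\Big]\le e^{L-\sigma\varepsilon}=e^{-L}.$$
The same calculation applies with $\nu$ and $\mu'$ exchanged. Hence $\nu^{m}\approx_{\varepsilon,e^{-L}}(\mu')^{m}$.

It remains to account for the cores. By Lemma 8, $m$ draws from $\nu$ cover $H_S$ except with probability $ne^{-m\tau}=ne^{-L}$. Likewise, $m$ draws from $\mu'$ cover $H_{S-z}$ except with probability $ne^{-L}$. So Definition 1 holds with additive error at most $(1+n+e^\varepsilon n)e^{-L}\le\delta$. ∎

Theorem 1 follows by taking $c=\lceil g(s)\log n\rceil$.

### 4.3 Lower Bound: red versus blue needs many credits

We now prove part 2 of Theorem 4. The difficulty in $A^\star$ is a regress. To single out an unbeaten red point, a mechanism needs a blue point that separates it from the weaker red points. To single out that blue point, it needs another red point, and so on. We show that a gap anywhere in this chain can be moved to the top, where it causes an error.

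Let $n=24k^2$ and $\beta=10^{-4}$. Suppose, for a contradiction, that a $(1,\delta)$-CCA errs with probability at most $\beta$ and credits at most $k$ points on all datasets of size at most $n$. Set
$$t=4k,\quad h=(k+1)(t+1)+1,\quad\Lambda=23h+22,\quad\gamma=e^{-3n},\quad\Delta=ne^n\delta.$$
Since $n\Lambda=O(k^4)$, we can choose $C_0$ so that $\Delta\le\gamma^\Lambda/2$.

As in lower bounds for private learning [1], we first use Ramsey theory to make the mechanism homogeneous. The proof is in Appendix A.

**Lemma 9 (Homogeneity).** *There are output distributions $P_T$, one for each configuration $T$ of size at most $n$, that are invariant under isomorphisms, credit at most $k$ points, and err with probability at most $\beta$. For $z\in T$, $q=P_T(z\text{ is uncredited})$, and every event $E$ on which $z$ is uncredited, they satisfy*
$$P_T(E)\le e\,qP_{T-z}(E)+q\delta,\qquad qP_{T-z}(E)\le e\,P_T(E)+q\delta.\tag{4}$$

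Let $T\subseteq U$ be configurations of size at most $n$, and let $d=|U\setminus T|$. Delete the points of $U\setminus T$ in any order, and let $w\le1$ be the product of the successive values of $q$. Induction on (4) shows that, for every event $E$ on which the credit set lies in $T$,
$$we^{-d}P_T(E)-\Delta\ \le\ P_U(E)\ \le\ we^{d}P_T(E)+\Delta.\tag{5}$$

Write $P_T(R)$ for the probability that the credit set equals $R$. Say that $R$ has *level at most $a$ in $T$* if $P_T(R)\ge\gamma^a$. For $R,R'\subseteq T\subseteq U$, the following rules hold whenever the resulting bound is at most $\Lambda$.

- **Restriction.** If $R$ has level at most $a$ in $U$, it has level at most $a+1$ in $T$.
- **Exchange.** If in addition $R'$ has level at most $a'$ in $T$, then $R'$ has level at most $a+a'+1$ in $U$.

Indeed, (5) gives $wP_T(R)\ge e^{-n}\gamma^a/2$, so both $w$ and $P_T(R)$ are at least this large. This proves the first rule. It also gives $P_U(R')\ge e^{-2n}\gamma^{a+a'}/2-\Delta\ge\gamma^{a+a'+1}$, which is the second.

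The next lemma lets us reason about configurations far larger than $n$. A *leader* of a configuration $S$ is a set $R\subseteq S$ of size at most $k$ that has level at most $10$ in $R\cup W$ for every $W\subseteq S$ with $|W|\le5k$.

**Lemma 10 (Leaders).** *Every configuration $S$, of any size, has a leader.*

*Proof.* For subsets of $S$ with $|R|\le k$ and $|W|\le6k$, say that $R$ *handles* $W$ if $R$ has level at most $4$ in $R\cup W$. We first show that for every distribution on such sets $W$, some $R$ handles a random $W$ with probability at least $3/4$.

For $T\subseteq S$ with $|T|\le n$, let $r(T)$ be a most likely credit set under $P_T$. It has probability at least $2^{-n}$, hence level at most $1$. Draw $W_1,\dots,W_{4k}$ independently. Let $U$ be their union, so $|U|\le n$, and let $U_i$ be the union of all but $W_i$. For all but at most $k$ indices $i$ we have $r(U)\subseteq U_i$. For those indices, exchange gives $r(U_i)$ level at most $3$ in $U$, and restriction shows that $r(U_i)$ handles $W_i$. By symmetry, $r(U_1)$ handles $W_1$ with probability at least $3/4$. Since $r(U_1)$ and $W_1$ are independent, the assertion follows.

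By the minimax theorem, there is a distribution $\xi$ such that each fixed $W$ is handled by $R\sim\xi$ with probability at least $3/4$. Applying the assertion to $\xi$ itself, choose $R^*$ that handles $R\sim\xi$ with probability at least $3/4$.

Now let $|W|\le5k$. Some $R$ both handles $R^*\cup W$ and is handled by $R^*$. By exchange, $R^*$ has level at most $9$ in $R\cup R^*\cup W$. By restriction, it has level at most $10$ in $R^*\cup W$. ∎

Let $\mathrm{lead}(S)$ be the lexicographically first leader of $S$. This choice commutes with isomorphisms.

*Proof of Theorem 4, part 2.*

**Step 1: a layered configuration.** Let $S$ consist of layers $L_1,\dots,L_h$ with $|L_j|=D^j$, where $D$ is large. Odd layers are red and even layers are blue. In each red–blue pair, the point in the layer of smaller index wins. Order the points by independent uniform keys in $[0,1]$. For $0\le j\le k(t+1)$, let
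$$S_j=S\setminus(L_{j+1}\cup\dots\cup L_{j+t+1}).$$
For $j\ge1$, the layers $L_j$ and $L_{j+t+2}$ have the same color and the same relations to all other points of $S_j$. Their points are therefore equally likely to lie in $\mathrm{lead}(S_j)$. So $\mathrm{lead}(S_j)$ meets $L_j$ with probability at most $k/D$. For large $D$ we can fix the keys so that:

- for every $1\le j\le k(t+1)$, the set $\mathrm{lead}(S_j)$ avoids $L_j$, and hence lies in $S_{j-1}$;
- every layer has a key in each of the $(k+1)t$ equal subintervals of $[0,1]$.

**Step 2: moving the gap to the top.** Let $R_0=\mathrm{lead}(S)$. It misses one of $k+1$ disjoint windows of $t+1$ layers, so $R_0\subseteq S_{j_0}$ for some $j_0\le k(t+1)$.

Suppose $R\subseteq S_j$ has level at most $a$ in $R\cup R_0$. Let $R'=\mathrm{lead}(S_j)$ and $U=R\cup R'\cup R_0$. The leader $R_0$ has level at most $10$ in $U$, so exchange gives $R$ level at most $a+11$ in $U$. The leader $R'$ has level at most $10$ in $R\cup R'$, so exchange gives $R'$ level at most $a+22$ in $U$. By restriction, $R'$ has level at most $a+23$ in $R'\cup R_0$.

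Start with $R=R_0$ and $a=10$, and apply this for $j=j_0,j_0-1,\dots,0$. The final set $R=\mathrm{lead}(S_0)$ avoids $L_1,\dots,L_{t+1}$ and has level at most $10+23h$ in $R\cup R_0$.

**Step 3: a chain above the credits.** The keys of $R$ miss some run of $t$ consecutive subintervals. For $1\le i\le t$, pick $x_i\in L_i$ with its key in the $i$-th of these, and let $T=R\cup\{x_1,\dots,x_t\}$. Since $|T|\le5k$, the set $R_0$ has level at most $10$ in $T\cup R_0$. One more exchange and restriction give $R$ level at most $\Lambda$ in $T$. Thus $p=P_T(R)$ is positive and at least $2\Delta$.

For $1\le i\le2k$, let $T_i=T\setminus\{x_{2i-1},x_{2i}\}$. These configurations are isomorphic by maps fixing $R$, so $p'=P_{T_i}(R)$ does not depend on $i$. Let $w_i$ be the factor in (5) for $T_i\subseteq T$, deleting $x_{2i-1}$ first. Then
$$w_ie^{-2}p'\le p+\Delta\le3(p-\Delta)\le3w_1e^2p'.$$
In particular $p'>0$, and $w_i\le3e^4w_1$ for all $i$.

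A credit set meets at most $k$ of the $2k$ deleted pairs. So for some $i$, it lies in $T_i$ with probability at least $1/2$. By (5), $w_i\ge1/(4e^2)$ for this $i$.

On the other hand, $A^\star(T)$ is red and $A^\star(T-x_1)$ is blue. Let $q=P_T(x_1\text{ is uncredited})$. Applying (4) to the event that the output is red and $x_1$ is uncredited gives $q-\beta\le q(e\beta+\delta)$. Hence $w_1\le q\le2\beta$.

Together these bounds give $\beta\ge1/(24e^6)>10^{-4}$, a contradiction. ∎

### 4.4 Lower Bound: a dichotomy for pure credit attribution

For $\delta=0$, the number of credits is either bounded or linear. The argument resembles the self-correction of low-sensitivity functions in [8].

**Lemma 11 (Bounded or Linear).** *Let $k\ge1$, and let $A$ have at most $2k$ pivots. Suppose an $(\varepsilon,0)$-CCA augmentation of $A$ credits at most $k$ points on datasets of size at most $3k$. Then $A$ has a deterministic $(0,0)$-CCA augmentation that credits at most $k$ points on every dataset.*

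*Proof.* Fix a linear order on finite subsets of $\mathcal Z$. For $|S|\le3k$, let $\kappa(S)$ be the first credit set of positive probability. When $\delta=0$, the two distributions in Definition 1 have the same support. Therefore
$$z\in S\setminus\kappa(S)\quad\Longrightarrow\quad\kappa(S-z)=\kappa(S)\ \text{ and }\ A(S-z)=A(S).\tag{6}$$
We extend $\kappa$ to larger datasets by induction, preserving (6) and the bound $|\kappa(S)|\le k$.

Let $|S|\ge3k+1$, and put $R_z=\kappa(S-z)$. Say that distinct $x,z\in S$ *conflict* if $x\in R_z$ or $z\in R_x$. If they do not conflict, then $R_x=\kappa(S-x-z)=R_z$. There are at most $k|S|$ conflicting pairs, so some point has at most $2k$ conflicts. Hence there is a set $R$ for which $Q=\{x:R_x=R\}$ has at least $|S|-2k>k$ points.

Let $z\in S\setminus R$. If $z\notin Q$, any $x\in Q\setminus R_z$ does not conflict with $z$, which gives $R_z=R$, a contradiction. So $R_z=R$ for all $z\in S\setminus R$, and we set $\kappa(S)=R$.

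Iterating (6) gives $A(S-z)=A(R)$ for all $z\in S\setminus R$. There are more than $2k$ such points, so one of them is not a pivot, and $A(S)=A(R)$. This proves (6) for $S$. The mechanism $S\mapsto(A(S),\kappa(S))$ is as required. ∎

*Proof of Theorem 4, part 1.* Otherwise, Lemma 11 with $k=\lfloor n/3\rfloor$ gives a $(0,0)$-CCA augmentation of $A^\star$ with at most $k$ credits on every dataset. This contradicts part 2. ∎

## 5 Conclusion

For deterministic algorithms with boundedly many pivots, making the credit list counterfactual costs polylogarithmically many credits when $\delta$ is inverse polynomial. When $\delta=0$ it can cost a constant fraction of the dataset.

Several questions remain open. Our dependence on the number $s$ of pivots is doubly exponential, and we do not know whether certificates of size $\mathrm{poly}(s)\log n$ always exist. The logarithmic exponents in Theorems 1 and 4 do not match, and we do not know whether any dependence on $n$ is needed for fixed $\delta$. It is also natural to ask for an analogue of Theorem 1 for randomized algorithms, where a point is pivotal if deleting it noticeably changes the output distribution.

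## A Supplementary Proofs

*Proof of Lemma 1.* Let $v=|V|\ge r$, and delete the points in uniformly random order. When $i$ points remain, the next one is a pivot with probability at most $r/i$. So for $j\ge r$, a uniform $j$-subset has the same value as $V$ with probability at least
$$\prod_{i=j+1}^v\Big(1-\frac ri\Big)=\binom jr\Big/\binom vr.$$
The right side is also a valid lower bound for $j<r$, where it is zero. Taking $j=r$ gives (a). Averaging over $j\sim\mathrm{Bin}(v,1/2)$ gives (b), since $\mathbb E\binom jr=2^{-r}\binom vr$. If $v<r$, then (b) holds because $V'=V$ with probability $2^{-v}$. ∎

*Proof of Lemma 2.* Fix $I$, and let $T=W\cup\bigcup_{j\in I}W_j$. For each pivot $j\in I$, let $B_j$ be the set of points that disappear from $T$ when $j$ is removed. These sets are pairwise disjoint, have size at most $s$, and satisfy $A(T\setminus B_j)\ne A(T)$.

Let $T'$ be a uniform subset of $T$. The function $V\mapsto(A(V),A(V\cup B_j))$ on subsets of $T\setminus B_j$ has at most $2s$ pivots. By Lemma 1(b), with probability at least $4^{-s}$ the set $V=T'\setminus B_j$ satisfies $A(V)\ne A(V\cup B_j)$. In that case there is a $B'\subseteq B_j$ that contains a pivot at $V\cup B'$, and $T'\cap B_j=B'$ with conditional probability at least $2^{-s}$. So each $B_j$ contains a pivot at $T'$ with probability at least $8^{-s}$. Since there are at most $s$ pivots at $T'$, there are at most $s8^s$ sets $B_j$. ∎

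*Proof of Lemma 9.* Replace every output other than red or blue by $\bot$. This preserves all the assumptions. The mechanism satisfies (4): if $q>0$, multiply the inequalities of Definition 1 by $q$, and if $q=0$, all terms vanish.

Fix an integer $r$. Color each configuration of size at most $n$ in $\mathcal Z$ by its vector of output probabilities, rounded down to multiples of $1/r$. Here a credit set is recorded by its positions in the linear order. Let $B$ be a board containing every configuration of size at most $n$. Apply Theorem 6 once for each of the finitely many isomorphism types. This gives a copy of $B$ in $\mathcal Z$ on which the color of a configuration depends only on its type.

Let $r\to\infty$ along a subsequence on which all these vectors converge, and let $P_T$ be the limit for the type of $T$. The credit bound, the error bound and (4) are closed conditions, so they hold in the limit. ∎

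## B Exact credit attribution over a finite domain

The following halving argument is of the kind used by Cai [2] for symmetric alternation.

**Proposition 1.** *If $2\le|\mathcal Z|<\infty$, every stable sample compression scheme $A$ of size $c$ has a deterministic $(0,0)$-CCA augmentation with $O(c^2\log|\mathcal Z|)$ credits.*

*Proof.* Maintain a family $\mathcal F$, initially all subsets of $\mathcal Z$ of size at most $c$. Say that $R$ *refutes* $R'$ if $A(R\cup R')\ne A(R')$. Give each $R\in\mathcal F$ weight equal to the number of $R'\in\mathcal F$ with $A(R')\ne A(R)$, and let $\Phi$ be the total weight.

Suppose $\Phi>0$. The sets with any one value of $A$ have total weight at most $\Phi/2$. So two independent weighted draws have different values with probability at least $1/2$, and in that case one refutes the other. Hence some $R\in\mathcal F$ refutes a quarter of the weight. Choose such an $R$ by a rule that depends only on $\mathcal F$. If $R\not\subseteq S$, discard $R$. Otherwise credit the points of $R$ and discard every set it refutes. Repeat until $\Phi=0$.

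Initially $\Phi\le(|\mathcal Z|+1)^{2c}$. It never increases, and each crediting step reduces it by at least a quarter. This gives the bound on the number of credits. A certificate for $S$ of size at most $c$ is never discarded, so the common value of the remaining sets is $A(S)$. Deleting an uncredited point changes the outcome of no test $R\subseteq S$, so it changes neither the output nor the credits. ∎
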